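# Globally optimal solutions for grid energies whose optimum has few segments: a dichotomy for metric smoothness costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the energies used in stereo is NP-hard, yet their global optima have been found for benchmark images. A natural explanation is that these optima are simple, since they consist mostly of a few large segments. We ask when a bound on the number of segments of the optimum makes it computable, with no assumption on the data costs.

We answer this question for every finite metric smoothness cost on the 4-connected grid. If the metric embeds isometrically in a circle, or is a star with a center and three leaves, then a global optimum can be found in polynomial time whenever some optimum has a bounded number of segments. For every other metric the problem is NP-hard, even when every optimum has at most one segment per label. In particular, the three-label Potts model is tractable for any fixed number of segments, while the four-label Potts model is NP-hard with unit weights and four segments. If only the number of junctions is bounded, the tractable metrics are exactly the circular ones, unless P=NP.

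## 1 Introduction

Stereo is commonly posed as the minimization of an energy with a data term and a smoothness term. The problem is NP-hard [1], but Meltzer, Yanover and Weiss [14] showed that the worst case need not govern particular images. They computed global optima of benchmark pairs by reweighted belief propagation. The pixels that remained tied lay along depth edges, and a frustrated cycle could be removed by conditioning on one pixel. White noise produced far more ties. This raises the question of which property of an image makes its optimum accessible.

The most visible candidate is that real scenes have few surfaces. There is theoretical support for this idea. The Potts energy generalizes multiway cut, and planar multiway cut is polynomial for any fixed number of terminals [3, 10]. Those algorithms, however, do not allow a data cost at every pixel. Exact methods that do allow such costs need a submodular smoothness term [9, 15] or a prescribed layout, such as nested regions [4] or tiers [5]. Another line of work assumes that the optimum is stable under perturbations [12]. The known classifications of energies, for general graphs [11] and planar graphs [6, 13], make no assumption about the optimum.

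In this paper we determine, for every finite metric, whether few segments make the grid problem tractable. The answer is positive for circular metrics and for one exceptional family on four labels. It is negative for all other metrics, including the Potts cost with four or more disparities. The hard optima have long, winding segments, and we do not claim that they resemble natural scenes.

Our algorithms do not constrain the number of segments, since connectivity constraints are NP-hard already for two labels [17]. They return a labeling that is at least as good as every labeling with few segments. They use two older ideas: the residues of phase unwrapping [8], and the representation of triple junctions through covering spaces [2]. The hardness proof adapts the finger move of geometric topology.

### 1.1 Metric Smoothness Costs and Minimum Cuts

Consider a rectangular 4-connected grid with $n$ pixels, and a metric $V$ on $k$ labels. The energy of a labeling $x$ is

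$$E(x)=\sum_p D_p(x_p)+\sum_{pq} w_{pq}V(x_p,x_q). \tag{1}$$

All numbers are rational, the weights $w_{pq}$ are nonnegative, and the data costs $D_p$ are arbitrary.

A *segment* of $x$ is a maximal connected set of pixels with the same label. A *junction* is a face of the pixel graph whose boundary carries at least three labels. On the grid, a face is a $2\times2$ window or the outer border.

We call $V$ *circular* if the labels can be placed on a circle so that $V$ is the length of the shorter arc. Metrics on a line are circular, and so are all metrics on three labels. We call $V$ a *tripod* if it has four labels $0,1,2,3$, with $V(0,i)=\rho_i$ and $V(i,j)=\rho_i+\rho_j$ for distinct $i,j\geq1$.

We will use three known results.

**Minimum Cut Theorem [9, 15]:** Let each variable $h_p$ range over a given finite set of rationals. For arbitrary $g_p$ and $c_{pq}$, and $w_{pq}\ge0$, the function $\sum_p g_p(h_p)+\sum_{pq}w_{pq}|h_q-h_p+c_{pq}|$ can be minimized in polynomial time.

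**Drawing Theorem [16]:** A connected plane graph of maximum degree four can be redrawn, with the same embedding, along the lines of an integer grid of polynomial size. The drawing can be found in polynomial time.

**Independent Set Theorem [7]:** Finding a maximum independent set is NP-hard in connected planar graphs of maximum degree three.

In our reductions all weights equal one. To *forbid* a label at a pixel, we make its data cost exceed those of the allowed labels by more than $4\max V$. No optimum then uses it.

## 2 Theory

Our main result is the following classification.

**Few Segments Theorem:** Let $V$ be a metric on $k$ labels.

**(a)** If $V$ is circular, then given $E$ and $t\geq1$ one can find a labeling $y$ such that $E(y)\le E(x)$ for every $x$ with at most $t$ junctions, and for every $x$ with at most $t$ segments. The running time is $n^{O(t)}$ times a polynomial in the input size.

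**(b)** If $V$ is a tripod, the same holds for labelings with at most $t$ segments. However, minimizing $E$ is NP-hard under the promise that no optimum has a junction.

**(c)** For every other $V$ there is a $t\le k$ such that minimizing $E$ is NP-hard under the promise that every optimum has exactly $t$ segments, all with different labels.

Both hardness statements hold with unit weights and with data costs from a finite set that depends only on $V$.

To see the distinction, compare two labelings along a path of pixels on which they always disagree. Their labels move like two tokens that may not meet. On a circle, neither token can overtake the other, so there is a local order that a minimum cut can exploit. If there is an extra label beside the circle, one token can wait there while the other passes. We will show that a single segment with this label can supply arbitrarily many frustrated cycles.

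We begin with a count that is used several times.

**Observation (1):** Take $s$ disjoint connected vertex sets in a plane graph. At most $2s$ faces are incident to three or more of them. Likewise, in any family of further connected sets, disjoint from these and from each other, at most $2s$ are adjacent to three or more of them.

**Proof:** Suppose there are $f$ such faces or sets. Contract every set, and place a vertex in each such face. This gives a simple planar bipartite graph with $s+f$ vertices and at least $3f$ edges. Hence $3f\le2(s+f)$. ∎

In particular, a labeling with $t$ segments has at most $2t$ junctions.

### 2.1 Circular Metrics

Let the circle have length $C$, and let label $a$ have position $\theta(a)\in[0,C)$. Fix signed shortest arcs $\delta(a,b)=-\delta(b,a)$, so that

$$|\delta(a,b)|=V(a,b),\qquad \delta(a,b)\equiv\theta(b)-\theta(a)\pmod C.$$

The *curl* of an antisymmetric edge function at a face is its sum over the directed edges that have this face on their left. For a labeling $x$, the curl of $\delta(x_p,x_q)$ at a face $f$ equals $C\kappa_x(f)$ for an integer $\kappa_x(f)$. We call $f$ a *vortex* if $\kappa_x(f)\neq0$.

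**Vortex Lemma:** Let $V$ be circular, and let (1) be defined on any simple plane graph, possibly disconnected. In time $n^{O(t)}$ times a polynomial in the input size, one can find $y$ with $E(y)\le E(x)$ for every $x$ with at most $t$ vortices.

**Proof:** Enumerate the integer functions $\kappa$ on faces that sum to zero, have at most $t$ nonzero values, and are bounded in absolute value by the number of edges. There are $n^{O(t)}$ of them.

For each $\kappa$, route its values along a spanning tree of the dual graph. This gives an antisymmetric integer edge function $\omega$ with curl $\kappa$ and $|\omega_{pq}|\le\|\kappa\|_1$. Use the Minimum Cut Theorem to minimize

$$\tilde E(h)=\sum_pD_p(\bar h_p)+\sum_{pq}w_{pq}\,|h_q-h_p+C\omega_{pq}|. \tag{2}$$

Here $h_p$ ranges over the numbers $\theta(a)+jC$, with $j$ an integer, of absolute value at most $Cn(1+\|\kappa\|_1)$, and $\bar h_p$ is the corresponding label $a$. Return the best labeling $\bar h$ found over all $\kappa$.

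The number $h_q-h_p+C\omega_{pq}$ is congruent to $\theta(\bar h_q)-\theta(\bar h_p)$ modulo $C$. Its absolute value is therefore at least $V(\bar h_p,\bar h_q)$, and so $E(\bar h)\le\tilde E(h)$.

Now let $x$ have at most $t$ vortices, and consider the run with $\kappa=\kappa_x$. The function $\delta(x_p,x_q)-C\omega_{pq}$ has zero curl at every face, so it sums to zero around every cycle. It can thus be written as $h_q-h_p$. Normalize by setting $h_p=\theta(x_p)$ at one vertex of each component. Then $\bar h=x$, all values lie in the permitted range, and $\tilde E(h)=E(x)$. ∎

On a closed walk that carries only two labels, the terms $\delta(a,b)$ and $\delta(b,a)$ cancel. Every vortex is therefore a junction. Part (a) follows from Observation (1) and the lemma with parameter $2t$.

### 2.2 Tripods

**Proof of the algorithm in (b):** Let $x$ have at most $t$ segments, and let $Z$ be its set of pixels with label $0$. A *run* is a maximal horizontal interval of $Z$. We first find a union $F$ of at most $3t$ runs such that each component of $Z\setminus F$ is adjacent to at most two of the labels $1,2,3$.

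Form the simple graph of adjacent runs. It is obtained from the grid graph induced on $Z$ by contracting horizontal edges and merging parallel edges. The merging removes exactly the unit-square faces. Every other bounded face contains a pixel outside $Z$, and hence a whole segment. So the graph of runs has at most $t$ independent cycles. Delete at most $t$ runs to leave a forest, and put them in $F$.

Root each tree. As long as some remaining rooted subtree is adjacent to all three nonzero labels, choose one with a deepest root, put that root in $F$, and discard the subtree. The discarded subtrees are disjoint and connected, so by Observation (1) there are at most $2t$ of them. The components of $Z\setminus F$ are the child subtrees of the chosen roots and the trees left at the end. None of them is adjacent to all three labels.

Next take a circle with six labels in the order

$$1,\;0_{12},\;2,\;0_{23},\;3,\;0_{31},$$

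where both arcs ending at $i$ have length $\rho_i$. Give each $0_{ij}$ the data cost of $0$. Mapping $0_{ij}$ to $0$ does not increase any distance.

The algorithm tries every union $F$ of at most $3t$ horizontal intervals. It clamps $F$ to $0$ and deletes it, moving the incident smoothness terms into the data costs. It then applies the Vortex Lemma with these six labels and parameter $2t$, and maps the answer back to the tripod. The best result is returned.

For the set $F$ found above, give each component of $Z\setminus F$ a label $0_{ij}$ such that its adjacent nonzero labels lie in $\{i,j\}$. This lifts $x$ to the circle with unchanged energy. If a face misses the label $i\in\{1,2,3\}$, then the arcs along its boundary avoid the point $i$, so it is not a vortex. Every vortex is thus incident to three different nonzero segments, and there are at most $2t$ vortices. The output has energy at most $E(x)$. ∎

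**Proof of hardness in (b):** Take a planar graph $\Gamma$ as in the Independent Set Theorem. Draw it on a grid, enlarge the drawing by a factor of 12, and regard lattice points as pixels, leaving a margin around the drawing. On one straight part of each edge, mark the pixels at distances 3, 6 and 9 from its start.

The marks cut the drawing into *pieces*, with each mark belonging to both pieces that meet there. Give color 1 to the pieces containing vertices, and colors 2 and 3 to the two middle pieces of each edge. The intersection graph of the pieces is $\Gamma$ with every edge subdivided twice. Its independence number exceeds that of $\Gamma$ by the number of edges.

Allow label $0$ everywhere, and allow label $i$ only on pieces of color $i$. We have

$$V(a,b)=\sum_{i=1}^3\rho_i\,\big|\mathbf 1[a=i]-\mathbf 1[b=i]\big|.$$

On an edge leaving a piece of color $i$, the $i$th summand depends on one pixel only. Cancel it with a data cost. In each piece, give one pixel a reward of $\frac12\min_i\rho_i$ for taking the color of the piece.

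If a piece is only partly filled with its color, resetting those pixels to $0$ lowers the energy. Thus the optima are exactly the labelings that fill a largest family of disjoint pieces. Disjoint pieces never meet a common $2\times2$ window, so no optimum has a junction. ∎

### 2.3 All Other Metrics

A *cycle with a siding* consists of distinct labels $0,1,\dots,m-1,*$, with $m\ge3$, that satisfy the following condition. Call the pairs $\{j,j+1\}$ (modulo $m$) and the pair $\{0,*\}$ *steps*. For every step $\{a,b\}$, and every other label $c$ among these $m+1$, we require

$$V(a,b)<V(a,c)+V(c,b). \tag{3}$$

**Siding Lemma:** A finite metric that is neither circular nor a tripod contains a cycle with a siding.

**Proof:** Join two labels by an edge if (3) holds for all other labels $c$. Any other pair can be split at an intermediate label into two shorter pairs. By induction, the resulting graph $H$ is connected and $V$ is its weighted shortest-path metric. Since $V$ is not circular, $H$ is neither a path nor a cycle.

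Suppose $H$ contains a cycle. A shortest cycle has no chord, so it misses some vertex. By connectivity, some vertex outside the cycle is adjacent to it. This vertex serves as $*$.

Otherwise $H$ is a tree, and some vertex $c$ has three neighbors $u_0,u_1,u_2$. Since $V$ is not a tripod, a fifth vertex $*$ is adjacent to one of these four. We may assume that it is adjacent to $c$ or to $u_0$. The tree paths between the $u_i$, and from $*$ to $u_0$, have no interior vertex other than $c$. Hence $u_0,u_1,u_2,*$ form a cycle with a siding. ∎

We need one fact about words. For a word $a_0a_1\cdots a_r$, consider the pairs $(i,j)$ with $i<j$ and $a_i\ne a_j$. Join two pairs if they differ by one in a single coordinate. Call the word *coherent* if this graph is connected. Reversing a word preserves coherence.

**Observation (2):** With integers read modulo $m\geq3$, the following words are coherent:

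$$(j-1,\,j,\,j+1),\qquad(-1,\,0,\,*,\,0,\,1),$$

and, for every $\ell\ge1$,

$$(*,\;0,1,\dots,\ell,\;\ell-1,\dots,0,-1,\dots,-m,\;*). \tag{4}$$

**Proof:** In the first two words, the pairs with $i=0$ or $j=r$ form a path, and every other pair is adjacent to it.

In (4), the pairs $(0,j)$ with $0<j<r$ form one path, and the pairs $(i,r)$ with $0<i<r$ form another. Regard the integers in (4), before reduction, as heights, and regard $i,j$ as tokens.

Suppose both tokens can take a step downhill, or both uphill. If their height difference is $\Delta\not\equiv0$, the two orders of moving give intermediate differences $\Delta+1$ and $\Delta-1$. Since $m\ge3$, at least one of these is nonzero modulo $m$. So the tokens can move in tandem within the graph. They never occupy the same position, so their order is preserved.

From any pair with $0<i<j<r$, move downhill until $i=1$ or $j=r-1$. One more step reaches one of the two paths.

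It remains to join the paths. Start with $i=1$ and with $j$ at height $-1$, a pair adjacent to the first path. Move uphill until $i$ is at the peak. Then move both tokens down the right slope until $j=r-1$. This pair is adjacent to the second path. ∎

Part (c) follows from the Siding Lemma and the next theorem.

**Spiral Theorem:** If $V$ contains a cycle with a siding on $m+1$ labels, then minimizing (1) is NP-hard under the promise that every optimum consists of exactly one segment for each of these labels. The weights can all be one, and the data costs can be taken from a finite set depending only on $V$.

**Proof:** Let $\Gamma$ be as in the Independent Set Theorem, with $N$ half-edges. We construct a polygonal picture with $m+1$ regions, and a deformation of it for each vertex of $\Gamma$. We then convert the picture to pixels.

*The base picture.* Let $W=N+1$. In the strip $|X|\le W$, give the point $(X,Y)$ the label $\lfloor Y\rfloor \bmod m$. Overwrite with $*$ the two bands

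$$\{X\le-\tfrac12,\ |Y-\tfrac12|\le0.1\},\qquad \{X\ge\tfrac12,\ |Y+m-\tfrac12|\le0.1\}.$$

Identify $(W,Y)$ with $(-W,Y+m)$. On the resulting cylinder, each cycle label forms one helical stripe. The two bands join into a single island inside stripe $0$, which they do not disconnect.

Keep the part where $|Y+mX/(2W)|\le2(N+m+1)$. Draw it as an annulus in the plane, and give the hole and the exterior label $0$. Every stripe reaches both boundary circles, so each label occupies one connected region. We call the boundaries between regions *walls*. All further drawing takes place inside the strip, where the two labels at any wall form a step.

*Arrows.* An *arrow* is a directed simple curve that crosses walls transversally. Its word $a_0\cdots a_r$ lists the labels it visits. On a thin neighborhood of the arrow choose coordinates

$$(\alpha,\beta)\in[0,r+1]\times[-r-1,r+1],$$

with label $a_j$ on $j<\alpha<j+1$. For $1\le i\le r$ let

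$$T_i=\Big[\,i,\ r+\tfrac{i}{r+1}\Big]\times[-i,i],$$

and let $T_0=\emptyset$. To *push* the arrow, reroute each wall $\alpha=i$ around the other three sides of $T_i$. The new walls are disjoint arcs with the same endpoints as before. A push is therefore realized by a homeomorphism that fixes everything outside the neighborhood. Figure 1 gives an example.

```
2 2 2 2 2        2 2 2 2 2
2 2 2 2 2        2 1 1 1 2
2 2 2 2 2        2 1 0 1 2
1 1 1 1 1        1 1 0 1 1
0 0 0 0 0        0 0 0 0 0
   (a)              (b)
```

Figure 1: An upward arrow with word $(0,1,2)$, **(a)** before and **(b)** after the push. Every region stays connected, and so does the set of changed pixels.

For $0\le i<j\le r$, let *cell* $(i,j)$ be the part of $T_{i+1}\setminus T_i$ with $j<\alpha<j+1$. Its old label is $a_j$ and its new label is $a_i$. Call it *free* if these differ.

In each half $\beta\ge0$ and $\beta\le0$, every cell is connected, and two cells share a side exactly when their indices differ by one in a single coordinate. The two halves meet in the free cell $(0,1)$. Thus, if the word is coherent, the free cells are connected through shared sides. We call cell $(j-1,j)$ the *foot* of the arrow at its $j$th crossing.

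*Contacts.* A *contact* is an interval of a wall between the crossings of two arrows, with no other crossing in between. A *pad* is a very thin strip that extends a foot along a contact, on the side toward which its arrow points. It has the same old and new labels as the foot. There are two kinds of contact.

- If the arrows cross the wall in the same direction, one pad joins their feet.
- If they cross in opposite directions, each foot gets a pad covering two thirds of the contact. These pads *face* each other across the middle third.

*The layout.* Put a small disk around each vertex of $\Gamma$. Join the disks by thin bands that run beside the edges of a spanning tree. The union is a disk whose boundary meets each edge twice, once for each half-edge. Number the half-edges $1,\dots,N$ along this boundary. By planarity, their grouping by vertices is a noncrossing partition, and so is their grouping by edges.

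For a group $B$ of either partition, put $d(B)=m+1+\max B-\min B$.

A *ladder* at $X=c$ from height $j$ to height $j'$ consists of vertical arrows, all pointing up or all pointing down. There is one for each integer $i$ with $j\le i<j'$. It lies at $X=c+(-1)^i/10$ and spans $i-0.1\le Y\le i+1.1$. Consecutive arrows are joined by a contact on their common wall.

For each edge of $\Gamma$, declare one half-edge *straight* and the other *twisted*. Suppose half-edge $\ell$ belongs to the vertex $v$ and the edge $e$.

- If $\ell$ is straight, draw upward ladders at $X=-\ell$ from $-d(v)$ to $\ell$, and at $X=\ell$ from $-d(e)$ to $\ell$. Join them by a contact on $Y=\ell$ through $X=0$.
- If $\ell$ is twisted, draw an upward ladder at $X=-\ell$ from $-d(v)$ to $1$, and a downward ladder at $X=\ell$ from $-d(e)$ to $1-m$. Add an arch-shaped arrow through the points
$$(0.3-\ell,\tfrac12),\quad(0.3-\ell,\ell+\tfrac12),\quad(\ell-0.3,\ell+\tfrac12),\quad(\ell-0.3,\tfrac12-m).$$
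Its word is (4). Join its rising side to the left ladder by a contact on $Y=1$, and its falling side to the right ladder by a contact on $Y=1-m$.

Finally, join consecutive left ladders of each vertex $v$ by contacts on $Y=-d(v)$. Join the two right ladders of each edge $e$ by a contact on $Y=-d(e)$.

There are no unintended intersections. The structures for different $\ell$ are nested arches. At the bottom, a half-edge outside $B$ that lies between $\min B$ and $\max B$ belongs to a group of smaller span, so its ladder stops above the contacts of $B$.

All arrows have coherent words, by Observation (2). All contacts join arrows of the same direction, except for the bottom contact of each edge. Let $P_v$ be the union of the free cells and pads belonging to the half-edges of $v$. Then $P_v$ is connected through shared sides. Different sets $P_u$ and $P_v$ touch only along facing pads, and they do so exactly when $uv$ is an edge of $\Gamma$.

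*The number of regions.* Let $I$ be an independent set, and switch $P_v$ to its new labels for every $v\in I$. We can do this by first pushing the arrows and then switching the pads one at a time. The pushes are homeomorphisms.

No two facing pads are both switched. Hence, when its turn comes, each pad is a disk inside one region that meets the walls in a single arc. This arc consists of its side on the contact and its one or two ends on the feet. Switching the pad slides that wall across the disk, which is again a homeomorphism. The final picture still has exactly one region for each label.

*The pixels.* The walls, the two boundary circles, and the outlines of the rectangles $T_i$ and the pads form a connected plane graph of polynomial size and maximum degree four. Apply the Drawing Theorem, and take the unit squares of a surrounding rectangle as pixels. Each face becomes a 4-connected set of pixels. Two faces contain adjacent pixels exactly when they share a side. Regions therefore become segments.

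At a pixel outside all the sets $P_v$, allow only the old label. At a pixel $p\in P_v$, allow the old and new labels, and encode them by $z_p=0$ and $z_p=1$.

*The energy.* Suppose adjacent pixels $p,q$ have old and new labels $(a,b)$ and $(a',b')$. Their smoothness term is an affine function of $z_p,z_q$ minus $J_{pq}z_pz_q$, where

$$J_{pq}=V(a,b')+V(b,a')-V(a,a')-V(b,b').$$

Only three cases occur.

1. The two pairs are equal. Then $J_{pq}=2V(a,b)>0$.
2. The pixels lie in adjacent free cells of one arrow. Then the pairs agree in one coordinate and differ by a step in the other. The common label differs from both ends of the step, so $J_{pq}>0$ by (3).
3. The pixels lie in facing pads. Then $(a',b')=(b,a)$, and $J_{pq}=-2V(a,b)<0$.

Let $\gamma$ be a quarter of the least value of $|J|$ possible in these cases. It depends only on $V$. Choose one pixel $p(v)$ in each $P_v$. Since $-2z_pz_q=|z_p-z_q|-z_p-z_q$, we can choose the data costs so that, up to a constant,

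$$E=\sum_v\sum_{pq\subset P_v}\frac{J_{pq}}2|z_p-z_q|\;+\sum_{pq\text{ facing}}|J_{pq}|\,z_pz_q\;-\;\gamma\sum_vz_{p(v)}. \tag{5}$$

Each data cost compensates for at most four edges, so the costs lie in a fixed finite set.

Suppose $z$ is not constant on some $P_v$. Resetting it to zero there saves at least $2\gamma$ and loses at most $\gamma$. The same is true if $z=1$ on both $P_v$ and $P_u$ for an edge $uv$. Every optimum therefore switches exactly the sets $P_v$ of an independent set $I$, and has energy $-\gamma|I|$. So the optima correspond to the maximum independent sets of $\Gamma$, and each has one segment for each of the $m+1$ labels. ∎

## 3 Examples

Table 1 applies the theorem to common smoothness costs.

| Smoothness cost | Labels | Optimum with at most $t$ segments |
|---|---|---|
| Any metric | $k\le3$ | polynomial for fixed $t$ |
| Arc length (phase, hue, orientation) | any $k$ | polynomial for fixed $t$ |
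| Potts | $k\ge4$ | NP-hard for $t=4$ |
| Linear, truncated at an integer $M\geq1$ | $k\le M+2$ | polynomial for fixed $t$ |
| Linear, truncated at an integer $M\geq1$ | $k\ge M+3$ | NP-hard for $t=4$ |

Table 1: The classification for standard costs. The truncated linear cost is $\min(|a-b|,M)$ on the labels $0,\dots,k-1$.

For $k\le M+2$, the truncated linear cost is arc length on a circle of length $2M+1$. For $k\ge M+3$, the labels $0,1,M+1,M+2$ satisfy every triangle inequality strictly. They form a cycle with a siding with $m=3$, as do any four Potts labels.

The Spiral Theorem uses only the labels of the cycle and its siding. It therefore also applies to a nonmetric cost, such as a truncated quadratic, whenever some four labels are at equal positive distances from each other.

## 4 Discussion

We have classified the finite metrics for which an optimum with boundedly many segments can be found in polynomial time on the grid. Unless P=NP, they are the circular metrics and the tripods. For these metrics the guarantee also bears on the question in [14] of whether errors come from the optimizer or from the energy. If the ground truth has at most $t$ segments, then the output has energy no greater than the ground truth, however complicated the optimum may be. Unlike the ties condition of [14], our algorithms do not certify that their output is optimal, and they are practical only for very small $t$.

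For the Potts energy with four or more disparities, the number of segments cannot by itself explain why benchmark images are solvable. Neither can their topological arrangement, since all our hard optima are deformations of one fixed picture. An explanation must use the data or the shapes of the segments. For example, if each row of an optimum has at most $r\geq1$ label changes, dynamic programming over rows finds an optimum in $(nk)^{O(r)}$ operations for any $V$.

Two questions remain open. We do not know whether the factor $n^{O(t)}$ can be replaced by a function of $t$ alone, and we have not classified smoothness costs that violate the triangle inequality.
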